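# One Limit Theorem Used Twice: A Short Proof for Data Adaptive Target Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $n$ i.i.d. observations are divided into $V$ folds, and that each fold is used to estimate a parameter selected from the other folds. Hubbard, Kherad-Pajouh and van der Laan give a central limit theorem for the average of these estimates, together with estimators of its variance. The standard proof treats normality and variance estimation as two approximation problems. We show that only one has to be solved. When the summands are multiplied by independent standard normal variables, the sample-split variance estimator is the exact conditional variance of their normalized sum, so its consistency follows from the central limit theorem itself. The resulting proof uses one second-moment bound and no law of large numbers. We also give counterexamples to one reading of an ambiguous hypothesis and to the unrestricted claim about a second variance estimator, and we state exactly when that estimator is consistent.

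**Keywords:** asymptotic linearity, cross-validation, Gaussian multipliers, influence curve, sample splitting, variance estimation

## 1 Introduction

A data set is often used both to choose a question and to answer it. Theorem 1 of Hubbard et al. [1] justifies Wald intervals in this situation, provided that the choice and the answer come from complementary parts of a $V$-fold split. It asserts that the averaged estimator is asymptotically normal and that its variance can be estimated consistently.

The simplest argument known to us for these assertions has five steps.

1. Conditionally on the training data, bound the second moment of the error made by replacing each influence curve by its limit.
2. Apply the classical central limit theorem to the limits.
3. Condition again, and use Markov's inequality to bound the empirical squared error of each estimated influence curve.
4. Apply the law of large numbers to the squared limits.
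5. Join steps 3 and 4 by the Cauchy–Schwarz or triangle inequality in the empirical norm.

Steps 1 and 2 go back at least to Schick [2] and are central to Chernozhukov et al. [3]. Concise forms of step 1 appear in Kennedy et al. [4], Kennedy [5, Lemma 1] and Yu [6, Lemma C.1]. Variance arguments along the lines of steps 3–5 appear in [3] and in Okuno et al. [7, Section S4.8]. Bayle et al. [8] likewise treat normality and variance estimation separately, and Fava [9] studies what happens when the influence curves have no limit. Our comparison is with this literature, as we have not consulted the online supplement of [1].

The proof given here keeps steps 1 and 2, as a single lemma, and replaces steps 3–5 by a second use of that lemma. The simplification therefore concerns the theorem as a whole. For normality alone, our argument is a compact arrangement of the known one, with the normalization taken from [4, 5], and we claim no further improvement.

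The second use of the lemma also has antecedents. The conditional normality of a Gaussian multiplier sum is the basis of the multiplier bootstrap (see Chernozhukov et al. [10]). For independent summands, the link between normal convergence and convergence of sums of squares is Raikov's theorem (see Gnedenko and Kolmogorov [11]). Khoshnevisan [12] uses Gaussian multipliers to pass from a Fourier transform to a Laplace transform in a proof of Schoenberg's theorem. We are not aware of an earlier use of this device to deduce consistency of a sample-split variance estimator from the sample-split central limit theorem.

### 1.1 Motivating example

Take the cross-validated risk of a prediction algorithm. Its estimation error is an average of centered losses $\ell_i$, each computed from a predictor trained without the fold containing observation $i$. A confidence interval requires the limits of both $n^{-1/2}\sum_i\ell_i$ and $n^{-1}\sum_i\ell_i^2$.

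Now attach to each observation an independent standard normal variable $\varepsilon_i$, which the algorithm ignores. Then $\varepsilon_i\ell_i$ is again a centered, cross-validated loss, so the same central limit theorem applies to it. Given the data,
$$\frac1{\sqrt n}\sum_i\varepsilon_i\ell_i\ \sim\ N\Big(0,\ \frac1n\sum_i\ell_i^2\Big).$$
A mixture of centered normal laws can converge to a normal law only if its random variance converges in probability to a constant. The second limit is thus a consequence of the first.

## 2 Methodology

Let $O_1,\dots,O_n$ be i.i.d. with distribution $P_0$ in a model $\mathcal M$, and let $P_n$ be their empirical distribution. Write $Pf=\int f\,dP$, write $\|\cdot\|$ for the norm of $L^2(P_0)$, and write $\Rightarrow$ for convergence in distribution.

Fix $V\ge2$ and let $n=mV\to\infty$. The sample is partitioned, independently of the data, into $V$ folds of size $m$. Arrange it as an i.i.d. array $(O_{jv})$ with $m$ rows and with fold $v$ in column $v$. That column is the $v$-th *estimation sample*, with empirical distribution $P^1_{n,v}$. The other columns form the $v$-th *parameter-generating sample*.

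We say that a random function is *trained off column $v$* if its value at a point is a jointly measurable function of that point, the other columns, and an auxiliary variable independent of the array. The auxiliary variable records the partition and any randomization in the algorithms.

An arbitrary algorithm uses the $v$-th parameter-generating sample, and possibly the split, to select a parameter $\Psi_{v,n}:\mathcal M\to\mathbb R$ and an estimator $\hat\Psi_{v,n}$. The data adaptive target and its estimate are
$$\psi_{n,0}=\frac1V\sum_{v=1}^V\Psi_{v,n}(P_0),\qquad \psi_n=\frac1V\sum_{v=1}^V\hat\Psi_{v,n}(P^1_{n,v}).$$
Below, $D_{v,n}$ and $D_v$ stand for the influence curves $IC_{v,P^0_{n,v}}(P_0)$ and $IC_v(P_0)$ of [1]. As usual, an influence curve is a mean zero element of $L^2(P_0)$.

**Theorem 1** *For each $v$, let $D_{v,n}$ be an influence curve trained off column $v$, and let $D_v$ be a fixed influence curve. Assume that*
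$$\hat\Psi_{v,n}(P^1_{n,v})-\Psi_{v,n}(P_0)=(P^1_{n,v}-P_0)D_{v,n}+o_P(n^{-1/2}),\tag{1}$$
$$\|D_{v,n}-D_v\|=o_P(1).\tag{2}$$
*Put $\sigma^2=V^{-1}\sum_vP_0D_v^2$.*

*(a) We have*
$$\sqrt n(\psi_n-\psi_{n,0})=\frac{\sqrt n}{V}\sum_v(P^1_{n,v}-P_0)D_{v,n}+o_P(1)\ \Rightarrow\ N(0,\sigma^2).$$

*(b) Let $\hat D_{v,n}\in L^2(P_0)$ be trained off column $v$, with $\|\hat D_{v,n}-D_{v,n}\|=o_P(1)$. Then*
$$\sigma_n^2=\frac1V\sum_vP^1_{n,v}\hat D_{v,n}^2\ \to\ \sigma^2\quad\text{in probability.}$$

*(c) Let $\tilde D_{v,n}\in L^2(P_0)$ be any estimators with $\|\tilde D_{v,n}-D_v\|=o_P(1)$. Then $\tilde\sigma_n^2=V^{-1}\sum_vP_n\tilde D_{v,n}^2$ is consistent for $\sigma^2$ if and only if*
$$\sum_v(P_n-P_0)\tilde D_{v,n}^2=o_P(1).\tag{3}$$
*In particular, it is consistent if each $\tilde D_{v,n}^2$ belongs to a fixed $P_0$-Glivenko–Cantelli class with probability tending to one.*

The complete proof is in the Supplemental Material at the end of this paper. Parts (a) and (b) require no rate in (2), no moments beyond the second and no restriction on the complexity of the algorithm. The limits $D_v$ may differ across folds, and $\sigma$ may be zero. If $\sigma>0$, Slutsky's lemma shows that $\psi_n\pm z_{1-\alpha/2}\,\sigma_n/\sqrt n$ covers $\psi_{n,0}$ with probability tending to $1-\alpha$.

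**Relation to the published statement** The theorem above is Theorem 1 of [1], with three necessary clarifications.

First, the convergence hypothesis is printed there with an unmatched parenthesis. We read it as (2), which is the form used in Theorem 3 of [1]. It could also be read as $P_0D_{v,n}^2\to P_0D_v^2$, the form used in Section 3.2 of [1]. On that reading the theorem is false (Section 3.1 below).

Second, the remainder in the expansion in (a) is printed as $o_P(n^{-1/2})$. After multiplication by $\sqrt n$ it should be $o_P(1)$, as a remainder equal to $n^{-3/4}$ in (1) shows.

Third, [1] asserts the consistency of $\tilde\sigma_n^2$ without a condition such as (3). In that generality the assertion is false (Section 3.2 below). Since (3) is necessary and sufficient, part (c) covers every case in which the assertion holds. The estimator that [1] recommends, its equation (4), is our $\sigma_n^2$ and needs no additional condition.

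## 3 Examples

The following two examples justify the first and third clarifications. In both, $P_0=N(0,1)$ and $\mathcal M$ consists of the distributions on $\mathbb R$ with finite variance.

### 3.1 Inference for a mean whose sign is data adaptively chosen

Let $V=2$, $Z_v=m^{-1/2}\sum_jO_{jv}$ and $s_v=\operatorname{sign}(Z_{3-v})$. Define $\Psi_{v,n}(P)=s_v\int o\,dP(o)$, and estimate it by substituting $P^1_{n,v}$ for $P$. Then (1) holds without remainder for $D_{v,n}(o)=s_vo$. With $D_v(o)=o$ we also have $P_0D_{v,n}^2=P_0D_v^2=1$.

The standardized error is $T=(s_1Z_1+s_2Z_2)/\sqrt2$. Both summands have the sign of $Z_1Z_2$, so
$$|T|=\frac{|Z_1|+|Z_2|}{\sqrt2}=\max\left\{\frac{|Z_1+Z_2|}{\sqrt2},\ \frac{|Z_1-Z_2|}{\sqrt2}\right\}.$$
The variables $(Z_1\pm Z_2)/\sqrt2$ are independent standard normals. Hence $\Pr(|T|\le z_{0.975})=0.95^2$ for every $n$, and $T$ does not converge to $N(0,1)$. Convergence of second moments therefore cannot replace (2).

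This non-normal law is known from Kim and Ramdas [13, Appendix A], and the coverage calculation appears in He and Yan [14, Section 3.2].

### 3.2 Using the whole sample to evaluate an estimated influence curve

Let every fold estimate the mean of $P_0$ by its sample mean, so that $D_{v,n}(o)=D_v(o)=o$ and $\sigma^2=1$. Define
$$\tilde D_{v,n}(o)=o\cdot I(o\text{ does not occur in the $v$-th parameter-generating sample}).$$
This function differs from $D_v$ at finitely many points, so $\|\tilde D_{v,n}-D_v\|=0$. The observations are almost surely distinct, and therefore
$$\tilde\sigma_n^2=\frac1V\cdot\frac1n\sum_{i=1}^nO_i^2\ \to\ \frac1V\ne\sigma^2\quad\text{in probability.}$$
Thus $L^2(P_0)$-consistency alone does not suffice in (c), even for an estimator trained off column $v$.

## 4 Conclusion

The hypotheses of the sample-split central limit theorem are preserved under multiplication by independent standard normal variables. For this reason, that theorem already contains the consistency of the sample-split variance estimator. The second conditional bound, the law of large numbers and the comparison of empirical norms can all be dropped, at the price of evaluating a normal characteristic function at two points. The multipliers appear only in the proof, and the statistical procedure is unchanged.

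## Supplemental Material

Besides Chebyshev's inequality and Slutsky's lemma, we use the classical central limit theorem: if $Y_1,\dots,Y_m$ are i.i.d. from a fixed law with mean zero and variance $\tau^2\in[0,\infty)$, then $m^{-1/2}\sum_jY_j\Rightarrow N(0,\tau^2)$.

**Lemma** *Let $(X_{jv})$ be an $m\times V$ array of i.i.d. variables with law $P$. For each $v$, let $f_{v,n}$ be trained off column $v$ and let $f_v$ be fixed. Suppose that both are mean zero elements of $L^2(P)$ and that $\|f_{v,n}-f_v\|_{L^2(P)}=o_P(1)$. Then*
$$\frac1{\sqrt n}\sum_{j,v}f_{v,n}(X_{jv})\ \Rightarrow\ N\Big(0,\ \frac1V\sum_vPf_v^2\Big).$$

**Proof.** Put $\delta_v=\|f_{v,n}-f_v\|_{L^2(P)}+1/n$ and $u_v=(f_{v,n}-f_v)/\delta_v$. The left side equals
$$\frac1{\sqrt m}\sum_j\Big\{\frac1{\sqrt V}\sum_vf_v(X_{jv})\Big\}\ +\ \sum_v\delta_v\Big[\frac1{\sqrt n}\sum_ju_v(X_{jv})\Big].$$
The terms in braces are i.i.d. with mean zero and variance $V^{-1}\sum_vPf_v^2$, so the first sum has the stated limit.

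Given the other columns and the auxiliary variable, $u_v(X_{1v}),\dots,u_v(X_{mv})$ are i.i.d. with mean zero and variance at most $1$. Each square bracket therefore has unconditional second moment at most $m/n\le1$, and so is $O_P(1)$. Since $\delta_v=o_P(1)$ and $V$ is fixed, the second sum is $o_P(1)$. ∎

**Proof of Theorem 1.** (a) Averaging (1) over $v$ gives the expansion. Its leading term is $n^{-1/2}\sum_{j,v}D_{v,n}(O_{jv})$, to which the lemma applies by (2).

(b) Let $\varepsilon_{jv}$ be i.i.d. $N(0,1)$, independent of everything else. Take
$$X_{jv}=(O_{jv},\varepsilon_{jv}),\qquad f_{v,n}(o,e)=e\,\hat D_{v,n}(o),\qquad f_v(o,e)=e\,D_v(o).$$
Under $P=P_0\otimes N(0,1)$ these functions have mean zero, $Pf_v^2=P_0D_v^2$, and $\|f_{v,n}-f_v\|_{L^2(P)}=\|\hat D_{v,n}-D_v\|=o_P(1)$. The lemma gives
$$S_n=\frac1{\sqrt n}\sum_{j,v}\varepsilon_{jv}\hat D_{v,n}(O_{jv})\ \Rightarrow\ N(0,\sigma^2).$$
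Given the data and the auxiliary variable, $S_n$ is exactly $N(0,\sigma_n^2)$. Hence, for every real $t$,
$$Ee^{-t^2\sigma_n^2/2}=Ee^{itS_n}\to e^{-t^2\sigma^2/2}.$$
Taking $t^2=4$ and $t^2=2$ yields
$$E\big(e^{-\sigma_n^2}-e^{-\sigma^2}\big)^2=Ee^{-2\sigma_n^2}-2e^{-\sigma^2}Ee^{-\sigma_n^2}+e^{-2\sigma^2}\to0.$$
By continuity of the logarithm, $\sigma_n^2\to\sigma^2$ in probability.

(c) Since $\|\tilde D_{v,n}\|\to\|D_v\|$ in probability,
$$\tilde\sigma_n^2-\sigma^2=\frac1V\sum_v(P_n-P_0)\tilde D_{v,n}^2+o_P(1),$$
which proves the equivalence. A Glivenko–Cantelli class $\mathcal F$ satisfies $\sup_{f\in\mathcal F}|(P_n-P_0)f|\to0$ in outer probability, which gives the last assertion. ∎
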